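\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}

\begin{document}
\begin{frontmatter}

\title{Weak logit noise selects the most volatile attractors of the linear-payoff minority game with real histories and fixed memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the minority game with real histories, linear payoff and randomly drawn strategies. Agents follow the logit rule with inverse temperature $\Gamma$. The memory $m$ and the number $S$ of strategies per agent are arbitrary but fixed, and the stationary state is considered for $N\to\infty$ agents. Although the game is not reversible, we prove that the amplitudes of the utilities obey a large deviation principle with an explicit rate function, for every finite $\Gamma$. If subsequently $\Gamma\to\infty$, the history follows Euler circuits, and the game selects the rankings of strategies with the largest possible variance of demand. For $S=2$ and $P=2^m$ histories, the demand takes the levels $\pm N/2,\pm N/4,\ldots,\pm N/2^P$, and $\sigma^2/N^2\to(1-4^{-P})/(3P)$. For $m\ge2$, the peak height $N(1-2^{1-S})$ proposed by Wawrzyniak and Wi\'slicki is attained in this limit if and only if $S\le3$.
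\end{abstract}

\begin{keyword}
Minority game \sep Markov process \sep large deviations \sep de Bruijn graph
\end{keyword}
\end{frontmatter}

\section{Introduction}

An adaptive population often has many self-sustaining modes of behavior. To predict its long-run properties one has to know which of them prevails. The minority game (MG) \cite{CZ} raises this question in its herd regime \cite{Savit}, where agents greatly outnumber histories and the aggregated demand fluctuates on the scale of the whole population.

The \emph{replica analysis} \cite{CMZ} and the \emph{generating functional} method \cite{HC,CHS} were developed for games in which the history is replaced by external information. The latter was extended to real histories in Ref.~\cite{Coolen}. Deep in the herd regime, however, real histories are strongly periodic, and simulations show that this affects the variance \cite{Ho}.

The \emph{crowd-anticrowd theory} \cite{Hart} estimates the variance from a ranking of the strategies in a reduced strategy space. The motion of the history was described on de Bruijn graphs in Ref.~\cite{CM}, and its periodicity was related to Euler circuits in Ref.~\cite{JHJ}. For the steplike payoff, exact results are known when every combination of strategies is present \cite{Acosta}.

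Our starting point is the \emph{mesoscopic approach} of Wawrzyniak and Wi\'slicki \cite{WW09,WW}. For the linear payoff they describe the game by the history and the ranking of all strategies. For $m=1$, $S=2$ and equal fractions of agents they find two attractors, with demands $\pm N/2$ and $\pm N/4$. They argue that for any $m$ and $S$ there is a history followed by a peak of height $N(1-2^{1-S})$. They also observe that a random assignment of strategies distorts the attractors. Already for $m=2$, however, there are periodic orbits with different peaks and different variances (see the Example in Sec.~\ref{sec:results}). A rule for choosing among them is needed.

Here we find that rule for the game with the usual logit decision noise \cite{Cavagna}. It holds for all fixed $m$ and $S$, with real histories and randomly drawn strategies. Limits are taken in the order $t\to\infty$, $N\to\infty$ and, last, vanishing noise. The selected rankings are those that \emph{maximize} the variance. To our knowledge, the stationary state of this game had not been determined before.

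Selection by noise is a classical idea \cite{Young,Blume}, and our general scheme is that of Freidlin and Wentzell \cite{FW}. The symmetry of a single update, Eq.~(\ref{eq:rev}), resembles the one known for parallel dynamics of neural networks \cite{Peretto}. Two obstacles are specific to the MG. First, a real sequence of histories cannot be played backwards, so there is no detailed balance. We use rotor walks \cite{PDDK,HLMPPW,KLS} to prove a substitute similar to Hajek's weak reversibility \cite{Hajek}. Second, a history may be absent for a long time, during which small effects of the disorder could accumulate. We exclude this with a transcendence theorem of Ax \cite{Ax}.

The game is defined in Sec.~\ref{sec:def}. The results are stated in Sec.~\ref{sec:results} and proved in Sec.~\ref{sec:meso}.

\section{The formal definition of the game}\label{sec:def}

Let $V=\{-1,1\}^m$ be the set of histories and $P=2^m$. We write $\mu\chi$ for the history obtained from $\mu$ by dropping its oldest symbol and appending $\chi=\pm1$. The edges $\mu\to\mu\chi$ form the de Bruijn graph. A strategy is a vector $\beta\in\{-1,1\}^V$, and agent $n=1,\ldots,N$ holds strategies $\alpha_n^1,\ldots,\alpha_n^S$.

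At time $t$ each agent independently selects one of its $S$ strategies, with probability proportional to $\exp(\Gamma U_{\alpha_n^s}(t))$. It plays the component $\mu(t)$ of that strategy. The aggregated demand $A(t)$ is the sum of the actions. The minority decision is $\chi(t)=-\sgn A(t)$, or a coin toss if $A(t)=0$, and
\[
\mu(t+1)=\mu(t)\chi(t),\qquad U_\beta(t+1)=U_\beta(t)-\beta^{\mu(t)}A(t)/N .
\]
Utilities start from zero. Hence $U_\beta=\beta\cdot w$, where $w\in N^{-1}\mathbb Z^V$ changes in one coordinate at a time:
\[
w_{\mu(t)}(t+1)=w_{\mu(t)}(t)-A(t)/N .
\]
The pair $(w,\mu)$ is a Markov chain. We call $|w|=(|w_\nu|)_{\nu\in V}$ the \emph{amplitude}. It lies in the orthant $X=[0,\infty)^V$.

As in Ref.~\cite{WW}, a \emph{fraction} consists of the agents holding a given sequence of $S$ strategies. There are $G=2^{PS}$ fractions, of sizes $F_1,\ldots,F_G$. Throughout, $m\ge1$ and $S\ge2$ are fixed, and we assume that
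\begin{equation}\label{eq:imb}
\Delta_N=\sum_{j=1}^G\Big|\frac{F_j}{N}-\frac1G\Big|\longrightarrow0\qquad(N\to\infty).
\end{equation}
This holds almost surely if the strategies are drawn independently and uniformly. All probabilities below are conditional on the strategies.

\section{Macroscopic observables}\label{sec:results}

\subsection{The stationary distribution}

For independent uniform strategies $\alpha^1,\ldots,\alpha^S$, put
\begin{equation}\label{eq:Psi}
\Phi(w)=\frac1\Gamma\,\E\log\Big(\frac1S\sum_{s=1}^Se^{\Gamma\alpha^s\cdot w}\Big),\qquad
\Psi(w)=\Phi(w)-\|w\|^2 ,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. The \emph{potential} $\Psi$ is even in each coordinate, is invariant under permutations of coordinates, and tends to $-\infty$ at infinity. Let $\Psi^*$ be its maximum.

\begin{theorem}\label{th:ldp}
Fix $0<\Gamma<\infty$ and assume (\ref{eq:imb}). For large $N$ the game almost surely enters a positive recurrent class, so its time averages are given by a stationary law. For any choice of stationary laws $\pi_N$, any closed $C\subset X$ and any relatively open $O\subset X$,
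\begin{align*}
\limsup_{N\to\infty}\frac1{\Gamma N}\log\pi_N(|w|\in C)&\le\sup_C\Psi-\Psi^*,\\
\liminf_{N\to\infty}\frac1{\Gamma N}\log\pi_N(|w|\in O)&\ge\sup_O\Psi-\Psi^* .
\end{align*}
\end{theorem}

\subsection{Levels of demand and the variance}

A \emph{ranking} is an ordering $\beta_1,\ldots,\beta_{2^P}$ of all strategies. Suppose that fractions are equal and every agent uses its highest-ranked strategy. Then the demands per capita after the $P$ histories form the vector \cite{Hart,WW}
\begin{equation}\label{eq:D}
D=\sum_{l=1}^{2^P}p_l\beta_l,\qquad p_l=\Big(1-\frac{l-1}{2^P}\Big)^S-\Big(1-\frac l{2^P}\Big)^S .
\end{equation}
Let $D_*$ be the maximum of $\|D\|$ over all rankings. We call $D$ \emph{extremal} if $\|D\|=D_*$. The variance $\sigma^2$ is the stationary mean of $A^2$.

\begin{theorem}\label{th:sel}
Assume (\ref{eq:imb}). For every $\delta>0$ there is $\Gamma_0(m,S,\delta)$ such that, for each fixed finite $\Gamma\ge\Gamma_0$, the following holds for some $c_0>0$, all large $N$ and every stationary law. With probability at least $1-e^{-c_0N}$:
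\begin{itemize}
\item[(i)] the next $2P$ rounds trace an Euler circuit of the de Bruijn graph;
\item[(ii)] there is an extremal $D$ such that the two demands following each history $\mu$ in these rounds have opposite signs, and their moduli are within $\delta N$ of $|D_\mu|N$.
\end{itemize}
Moreover, $|\sigma^2/N^2-D_*^2/P|\le\delta$.
\end{theorem}

\begin{theorem}\label{th:ladder}
(a) For $S=2,3$, the moduli of the components of every extremal $D$ are, in some order,
\[
\frac S2\Big(\frac12,\frac14,\ldots,\frac1{2^P}\Big),\qquad\text{so that}\qquad \frac{D_*^2}P=\frac{S^2}{4}\,\frac{1-4^{-P}}{3P}.
\]
The largest of them equals $1-2^{1-S}$.

(b) For $S\ge4$ and $m\ge2$, every extremal $D$ has $\max_\mu|D_\mu|<1-2^{1-S}$.
\end{theorem}

For $m=1$ and $S=2$ we recover the levels $N/2$ and $N/4$ of Ref.~\cite{WW}. In our normalization, the crowd-anticrowd upper estimate for $S=2$ is $\sigma^2/N^2=(1-(2P)^{-2})/(3P)$ \cite{Hart}. It coincides with our value for $m=1$, and the ratio of the two tends to one as $m$ grows.

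\medskip
\noindent{\it Example: an orbit that is not selected}

\noindent Take $m=2$ and $S=2$. The sixteen subset sums of $(12,10,8,5)$ are distinct. Rank the strategies by their scalar product with this vector. Then Eq.~(\ref{eq:D}) gives $D=(12,10,8,5)/32$. Thus, in the noiseless game with equal fractions and $|w|=D/2$, every round just reverses one coordinate of $w$. The resulting periodic orbits have the peak $3N/8$ instead of $N/2$. They have $\|D\|^2=333/1024$, whereas $D_*^2=340/1024$, so weak noise suppresses them.

\section{The mesoscopic analysis}\label{sec:meso}

The value of $\Gamma$ is fixed until Sec.~\ref{sec:weak}. Constants may depend on $m$, $S$ and $\Gamma$. We write $B_R=[-R,R]^V$.

\subsection{Definitions}

\subsubsection{De Bruijn representation and the concept of the state}

A vector $s\in\{-1,1\}^V$ places a \emph{pointer} $\nu\to\nu s_\nu$ at each history. A \emph{label} is a pair $\ell=(\mu,s)$ such that the pointers lead from every history to $\mu$. The pointers then contain exactly one cycle, and it passes through $\mu$. Labels are the unicycles of Refs.~\cite{HLMPPW,KLS}.

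A \emph{move with exit} $\chi$ sets $s_\mu=\chi$ and replaces $\mu$ by $\mu\chi$. The result is again a label. Each label $(\mu',s')$ has exactly two predecessors $(\nu,s)$. In both, $\nu$ is the history preceding $\mu'$ on the cycle, and $s$ agrees with $s'$ outside $\nu$. The value $s_\nu$ is arbitrary.

Let $T$ be the move with exit $-s_\mu$. Let $T_\nu$ be the move with exit $-s_\mu$ if $\mu\ne\nu$ and with exit $s_\mu$ if $\mu=\nu$. By the description of predecessors, these maps are permutations of the labels. Every move made at $\mu$ is given by $T$ or $T_\mu$.

The map $T$ is the rotor walk. We use the following known fact: starting from any label, $2P$ applications of $T$ trace an Euler circuit and restore the label \cite{PDDK}, \cite[Lemma 4.9]{HLMPPW}. It implies that any label $(\mu',s')$ can be reached from any other by moves: walk to $\mu'$ and then follow the circuit of $(\mu',s')$.

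We give the game an arbitrary initial label at $\mu(0)$ and move it with the exits $\chi(t)$. A \emph{state} is a pair $(w,\ell)$. Since there are finitely many labels, every stationary law of $(w,\mu)$ lifts to a stationary law on states.

A state is \emph{aligned at} $\nu$ if $s_\nu w_\nu\ge0$, and \emph{aligned} if this holds for all $\nu$. The aligned state with amplitude $x$ and label $\ell$ is denoted by $[x,\ell]$. Let $K=\{x\in X:\nabla\Psi(x)=0\}$. The states $[x,\ell]$ with $x\in K$ are called \emph{critical}, and they form the set $\cK$.

\subsubsection{The cost of an update}

Fix $w$ and $\mu$. Let $\phi(p)$ and $\psi(p)$ be the values of $\Phi$ and $\Psi$ when $w_\mu$ is replaced by $p$. Define $\phi_N$ like $\phi$, with the expectation in (\ref{eq:Psi}) replaced by the average over the actual agents. Then $|\phi'|,|\phi_N'|\le1$ and $|\phi_N'-\phi'|\le\Delta_N$.

At history $\mu$, the demand per capita $a=A/N$ is an average of $N$ independent signs, with mean $\phi_N'(w_\mu)$. Let $\Pr_p$ be its law when $w_\mu$ is replaced by $p$. The logit rule gives
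\begin{equation}\label{eq:tilt}
\Pr\nolimits_{w_\mu}(a)=\Pr\nolimits_p(a)\,\exp\big(-\Gamma N[a(p-w_\mu)-\phi_N(p)+\phi_N(w_\mu)]\big).
\end{equation}

The derivative $\phi''$ is $\Gamma$ times the mean variance of one agent's action. With positive probability an agent's strategies agree outside $\mu$ and disagree at $\mu$. Hence, \emph{whatever the other coordinates are},
\begin{equation}\label{eq:conv}
0<\kappa_R\le\phi''(p)\le\Gamma\quad(|p|\le R+1),\qquad \phi'(p)\sgn p\ge\kappa\min(|p|,1),
\end{equation}
where $\kappa=\kappa_0$. The second bound uses the evenness of $\phi$.

An \emph{update} of coordinate $\mu$ with demand $a\in[-1,1]$ replaces $w_\mu$ by $w_\mu'=w_\mu-a$. Its \emph{cost} is
\[
c(w,a)=\sup_{p\in\R}\,[a(p-w_\mu)-\phi(p)+\phi(w_\mu)]\ge0 .
\]
The cost vanishes for $a=\phi'(w_\mu)$. On bounded sets it is $O((a-\phi'(w_\mu))^2)$ when this difference is small. If $a$ lies in the range of $\phi'$, evenness of $\phi$ gives
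\begin{equation}\label{eq:rev}
c(w,a)-c(w',-a)=\phi(w_\mu)-\phi(w_\mu')-a(w_\mu+w_\mu')=\Psi(w)-\Psi(w').
\end{equation}
For $w\in B_R$, let $c_R\le c$ be the same supremum restricted to $|p|\le R+1+2/\Gamma$.

Put $y=a-w_\mu=-w_\mu'$. As $p$ runs from $w_\mu$ to $y$, the amplitude runs continuously from $|w|$ to $|w'|$. Joining these pieces gives the \emph{curve} of a sequence of updates. The \emph{activity} of an update is
\[
q=|y-w_\mu|+|\partial_\mu\Psi(w)| .
\]

\begin{lemma}\label{le:step}
Let $w\in B_R$. On the curve of an update, $\Psi\ge\Psi(w)-c_R$. For each $\delta\in(0,1]$ there is $\gamma=\gamma(R,\delta)>0$ such that
\begin{equation}\label{eq:gain}
\Psi(w')-\Psi(w)\ge\gamma q^2-(1+\delta)c_R .
\end{equation}
\end{lemma}

\begin{proof}
For $p$ between $w_\mu$ and $y$, the bracket defining the cost equals
\[
(p-w_\mu)(y-p)+\psi(w_\mu)-\psi(p),
\]
and the first term is nonnegative. This proves the first claim.

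Put $d=y-w_\mu$ and $\eta=a-\phi'(w_\mu)$, so that $\partial_\mu\Psi(w)=d-\eta$. Taking $p=w_\mu+\eta/\Gamma$ gives $c_R\ge\eta^2/(2\Gamma)$. By (\ref{eq:conv}),
\[
\Psi(w')-\Psi(w)=\phi(y)-\phi(w_\mu)-ad\ge\tfrac12\kappa_Rd^2-\eta d\ge\tfrac1{32}\kappa_Rq^2-Cc_R
\]
for some $C\ge1$. Average this inequality, with weight $\delta/C$, with $\Psi(w')-\Psi(w)\ge-c_R$.
\end{proof}

A \emph{step} from a state is an update of the current coordinate, with demand $a$, together with a move whose exit satisfies $\chi a\le0$. Every round of the game is a step. A \emph{path} is a finite sequence of steps, with real coordinates allowed, in which each demand lies in the range of the corresponding $\phi'$. Its cost is the sum of the costs $c$.

\begin{lemma}\label{le:lower}
Consider a path with $n$ steps and cost $u$, and let $\rho,\delta>0$. There is $\rho'>0$ with the following property for large $N$. If the game starts within $\rho'$ of the initial state, with the same label, then with probability at least $e^{-\Gamma N(u+\delta)}$ it is, after $n$ rounds, within $\rho$ of the final state, with the same label.
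\end{lemma}

\begin{proof}
By induction it suffices to treat one step. Let $\phi'(p)=a$, so that the supremum defining $c$ is attained at $p$. Since $\phi'$ is strictly increasing, there is $p'$ arbitrarily close to $p$ with $\chi\phi'(p')<0$. Let $\rho'$ be small. Under $\Pr_{p'}$, with probability tending to one, the demand is close to $\phi'(p')$ and the exit is $\chi$. On this event the bracket in (\ref{eq:tilt}), taken at $p'$, is as close to $c$ as we wish.
\end{proof}

\subsection{Stability}

For a given initial state, let $\overline{\Pr}$ denote the upper limit of time-averaged probabilities.

\begin{lemma}\label{le:tight}
For every $M$ there is $R$ such that $\overline{\Pr}(w\notin B_R)\le e^{-M\Gamma N}$ for all large $N$ and all initial states.
\end{lemma}

\begin{proof}
Let $u(R)=\overline{\Pr}(|w_\mu|>R)$, where $\mu$ is the current history. If $|w_\mu|\ge1$, then (\ref{eq:conv}) and Hoeffding's inequality give $a\sgn w_\mu\ge\kappa/2$, except with probability $e^{-c_1N}$. Here $c_1>0$ does not depend on the state.

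For $R\ge2$ consider $\sum_\nu(|w_\nu|-R)_+$. Its mean increment is at most $-\kappa/4$ if $|w_\mu|>R+1$. It is at most $e^{-c_1N}$ if $R-1<|w_\mu|\le R+1$, and it is zero otherwise. The sum is nonnegative, so
\begin{equation}\label{eq:u}
u(R+1)\le(4/\kappa)e^{-c_1N}u(R-1).
\end{equation}

Next we show that a large coordinate cannot remain unvisited for too long. Start outside $B_R$ and fix a small $\varepsilon>0$. Until the current coordinate exceeds $R$ in modulus, require the following of each round:
\begin{itemize}
\item if $|w_\mu|\ge\varepsilon$, that $a\sgn w_\mu\ge\frac\kappa2\min(|w_\mu|,1)$;
\item if $|w_\mu|<\varepsilon$, that the exit be $-s_\mu$.
\end{itemize}
For large $N$ each requirement has conditional probability at least $\frac12e^{-4\varepsilon\Gamma N}$. In the second case this follows from (\ref{eq:tilt}) with $p=s_\mu\varepsilon$.

Under these requirements a history uses the same exit at most $L=O(R+\log(1/\varepsilon))$ times in succession. Any history can be reached from any other along $m$ edges. Starting from the most visited history, we see that all histories would be visited within $n=O(L^m)$ rounds. So a coordinate exceeding $R$ is visited within $n$ rounds.

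Choose $\varepsilon$ with $4\varepsilon n\le1$. Then
\[
\overline{\Pr}(w\notin B_R)\le(n+1)2^ne^{\Gamma N}u(R),
\]
and iteration of (\ref{eq:u}) completes the proof.
\end{proof}

For given $N$ the box contains finitely many states. Transient and null recurrent states have zero time-averaged probability. Therefore, from every state, a positive recurrent class is entered with probability at least $1/2$, and hence almost surely. This is the first assertion of Theorem~\ref{th:ldp}. By Fatou's lemma, the bound of Lemma~\ref{le:tight} also holds for every stationary law.

\subsection{Finiteness of the number of critical states}

We use the following theorem of Ax \cite{Ax}. Let $y_1,\ldots,y_n\in\mathbb C[[t]]$, $n\ge1$, have zero constant terms and be linearly independent over $\mathbb Q$. Then $\mathbb C(y_1,\ldots,y_n,e^{y_1},\ldots,e^{y_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.

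\begin{lemma}\label{le:finite}
Let $Y\subset V$, and fix the coordinates outside $Y$. The equations $\partial_\mu\Psi=0$, $\mu\in Y$, have finitely many solutions. In particular, $\cK$ is finite.
\end{lemma}

\begin{proof}
The equations read $2w_\mu=\partial_\mu\Phi(w)$, so the solutions form a compact real analytic set. If it is infinite, the curve selection lemma \cite{Loj} provides a nonconstant analytic arc $w(t)$ in it.

Let $y_1,\ldots,y_n$ be a basis of the free abelian group generated by the series $\Gamma(w_\mu(t)-w_\mu(0))$, $\mu\in Y$. All $e^{\Gamma w_\nu(t)}$ lie in the field $\mathbb C(e^{y_1},\ldots,e^{y_n})$. Each $\partial_\mu\Phi$ is a rational function of these exponentials. By the equations, all $w_\mu(t)$, and hence all $y_i$, lie in the same field. Its transcendence degree is at most $n$, contradicting Ax's theorem.
\end{proof}

In the next two lemmas coordinates may be updated in any order. A sequence of updates using only coordinates in $Y$ is cut into \emph{sweeps}: a sweep ends as soon as all of $Y$ has been used in it. The last sweep may be incomplete. An incomplete sweep, or a sweep without its last update, uses a proper subset of $Y$.

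\begin{lemma}\label{le:quiet}
For all $R,\rho>0$ there is $r>0$ such that, along any sequence of updates in $B_R$ with all activities at most $r$, the set of amplitudes has diameter at most $\rho$.
\end{lemma}

\begin{proof}
We use induction on the set $Y$ of permitted coordinates. The empty set is trivial. Suppose the claim holds for proper subsets of $Y$ and fails for $Y$. Take sequences of diameter greater than $\rho$ whose maximal activities tend to zero.

By induction, the diameters of their sweeps tend to zero uniformly. In particular, they eventually contain complete sweeps. In a complete sweep each $\partial_\mu\Psi$, $\mu\in Y$, is small at some point. Thus all these derivatives tend to zero uniformly along the sequences.

A subsequence of the sets of amplitudes converges in the Hausdorff metric. The limit is connected, because the jumps tend to zero, and has diameter at least $\rho$. Its coordinates outside $Y$ are constant, and it consists of solutions of the equations in Lemma~\ref{le:finite}. This is a contradiction.
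\end{proof}

\subsection{The probability of a fall of the potential}

Because of the noise and the unequal fractions, a typical round has a small positive cost. The next lemma shows that such rounds cannot lower the potential appreciably, however many of them there are.

\begin{lemma}\label{le:robust}
For all $R>0$ and $\delta\in(0,1]$ there is $\varepsilon\in(0,\delta]$ with the following property. Put $\bar c=c_R\mathbf 1\{c_R>\varepsilon\}$. Along any sequence of updates in $B_R$, the potential falls by at most $\delta+(1+\delta)\sum\bar c$.
\end{lemma}

\begin{proof}
The property persists when $\varepsilon$ is decreased. We again use induction on $Y$. By compactness, it suffices to treat sequences whose coordinates outside $Y$ lie in a small neighborhood of given values.

For those values, Lemma~\ref{le:finite} gives finitely many solutions. Cover their potentials by a finite union $I$ of open intervals, of total length at most $\delta/2$. If the neighborhood is small, $\max_{\mu\in Y}|\partial_\mu\Psi|$ is bounded away from zero wherever $\Psi\notin I$. By Lemma~\ref{le:quiet}, there is $r>0$ such that every complete sweep starting with $\Psi\notin I$ contains an update of activity greater than $r$.

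Let $\gamma$ be as in (\ref{eq:gain}). Choose $\delta'\le\delta/8$ such that $5\delta'\le\gamma r^2$ and the $2\delta'$-neighborhood $I'$ of $I$ has length at most $3\delta/4$. Take $\varepsilon\le\delta'$ from the induction hypothesis, applied with $\delta'$ to the proper subsets of $Y$.

Separating the last update, we see that in any sweep the potential falls by at most $2\delta'+(1+\delta)\sum\bar c$. In a complete sweep starting outside $I$, separate also an update of activity greater than $r$ and apply (\ref{eq:gain}) to it. The fall is then at most
\[
2\delta'+3\varepsilon-\gamma r^2+(1+\delta)\sum\bar c\le(1+\delta)\sum\bar c .
\]

Let $\lambda$ be a primitive of the indicator function of $\R\setminus I'$. In every complete sweep, $\lambda(\Psi)$ falls by at most $(1+\delta)\sum\bar c$. Indeed, if the sweep starts in $I$, the first $2\delta'$ of the fall lies in $I'$. Summing over sweeps bounds the total fall of $\Psi$ by $3\delta/4+2\delta'+(1+\delta)\sum\bar c$.
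\end{proof}

\begin{proposition}\label{pr:fall}
Fix $R$ and $u$, and let $\tau=e^{o(N)}$. Uniformly in the initial state, the probability that the curve of the game reaches $\{\Psi\le\Psi(w(0))-u\}$ within $\tau$ rounds, before the game leaves $B_R$, is at most $e^{-\Gamma Nu+o(N)}$.
\end{proposition}

\begin{proof}
Replace the supremum defining $c_R$ by a maximum over a grid of mesh $1/N$. By (\ref{eq:tilt}) and (\ref{eq:imb}), the conditional mean of $e^{\Gamma Nc_R}$ is at most $e^{o(N)}$, uniformly in $B_R$.

Fix $\delta<1$ and take $\varepsilon$ from Lemma~\ref{le:robust}. The conditional mean of $e^{(1-\delta)\Gamma N\bar c}$ is at most $1+e^{-\delta\varepsilon\Gamma N+o(N)}$. Sum $\bar c$ over the first $\tau$ rounds, stopping on leaving $B_R$. For large $N$,
\[
\E\exp\Big((1-\delta)\Gamma N\sum\bar c\Big)\le2 .
\]
By Lemmas~\ref{le:step} and~\ref{le:robust}, the event in question requires $\sum\bar c\ge(u-2\delta)/(1+\delta)$. Apply Markov's inequality and let $\delta\to0$.
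\end{proof}

\subsection{Transitions between critical states}

\subsubsection{Relaxation forwards and backwards in time}

Two kinds of cheap paths exist near any $z\in K$.

\emph{Free steps.} From $[z,\ell]$, the demand $2s_\mu z_\mu=\phi'(w_\mu)$ has zero cost and leads to $[z,T\ell]$. If $z_\nu=0$, both exits are allowed at $\nu$. So $[z,T_\nu\ell]$ can also be reached at zero cost.

\emph{Adjustments.} One can pass from $[x,\ell]$ to $[x',\ell]$ in $2P$ moves $T$. At each of them use the demand $s_\mu(|w_\mu|+x_\mu')$. As $x,x'\to z$, the cost tends to zero and the curve shrinks to $z$.

\begin{lemma}\label{le:relax}
Let $(w,\ell)$ be a state and $\delta>0$.
\begin{itemize}
\item[(a)] There is a path from $(w,\ell)$ to a critical state, of cost at most $\delta$.
\item[(b)] If $(w,\ell)$ is aligned, there is a path from some critical state $k$ to $(w,\ell)$, of cost at most $\Psi(k)-\Psi(w)+\delta$.
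\end{itemize}
The curves of both paths lie in $\{\Psi\ge\Psi(w)-\delta\}$.
\end{lemma}

\begin{proof}
Fix a small $\varepsilon>0$. To \emph{relax} coordinate $\nu$ is to update it with demand $a=\partial_\nu\Phi(w)$ if $|w_\nu|>\varepsilon$, and with $a=w_\nu$ otherwise. The demand has the sign of $w_\nu$, so any sequence of relaxations is bounded. A zero coordinate stays zero. Hence each coordinate incurs a cost at most once, and the total cost is $O(\varepsilon^2)$. By (\ref{eq:gain}) the activities tend to zero. By Lemma~\ref{le:quiet} the amplitudes converge to some $x$.

For (a), repeatedly relax the current coordinate. Take the exit $-\sgn a$, or $-s_\mu$ if $a=0$.

For (b), we construct the path backwards. Given an aligned state $(w',(\mu',s'))$, let $\nu$ precede $\mu'$ on the cycle of pointers. Relax coordinate $\nu$ of $w'$, with demand $a$, and call the result $w''$. Put $s_\nu''=\sgn w_\nu''$, or $s''_\nu=-s_\nu'$ if $w_\nu''=0$, and keep the other pointers. The state $(w'',(\nu,s''))$ is aligned. The demand $-a$ and the exit $s_\nu'$ lead from it to the given state. This is a step, because $s_\nu'a\ge0$. Repeat the construction from the new state.

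In both constructions, a history $\nu$ visited infinitely often uses both exits infinitely often. If its coordinate becomes zero, its exits eventually alternate. Otherwise the coordinate exceeds $\varepsilon$ in modulus at every visit, and is moved towards the opposite sign by at least $\kappa\varepsilon$. It then changes sign infinitely often, and so does the exit. The de Bruijn graph is strongly connected, so all histories are visited infinitely often. Since the activities tend to zero, $x\in K$.

In (a), all sufficiently late states are aligned. Coordinates with $x_\nu=0$ eventually vanish. Those with $x_\nu>0$ eventually change sign at every visit, and the new sign equals the exit.

Stop either construction at a late state. Join that state by an adjustment, in the required direction, to the critical state with amplitude $x$ and the same label. For small $\varepsilon$, the bounds follow from Lemma~\ref{le:step} and, in case (b), from (\ref{eq:rev}).
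\end{proof}

\subsubsection{Which states communicate at a given level}

For $C\subset X$, let $Z(C)$ be the set of histories $\nu$ such that $C$ meets the face $\{x_\nu=0\}$. Let $\cG(C)$ be the group generated by $T$ and the $T_\nu$, $\nu\in Z(C)$.

\begin{lemma}\label{le:label}
Suppose that the curve of a sequence of steps lies in $C$, and that the initial state is aligned at every $\nu\notin Z(C)$. Then the initial and final labels lie in one orbit of $\cG(C)$.
\end{lemma}

\begin{proof}
At $\mu\in Z(C)$ the move is $T$ or $T_\mu$. At $\mu\notin Z(C)$ the segment from $w_\mu$ to $a-w_\mu$ avoids zero. So $w_\mu$, $a$ and $-w_\mu'$ all have the sign $s_\mu$. The move is therefore $T$, and alignment at $\mu$ is preserved.
\end{proof}

Two critical states $[x,\ell]$ and $[x',\ell']$ are \emph{related at level} $b$ if $x$ and $x'$ lie in one component $C$ of $\{\Psi\ge b\}\cap X$ and $\ell'\in\cG(C)\ell$. This relation is symmetric.

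There is a \emph{link at level} $b$ from $k\in\cK$ to $k'\in\cK$ if, for every $\delta>0$, some path from $k$ to $k'$ costs at most $\Psi(k)-b+\delta$. A link at one level is also a link at every lower level. The next statement takes the place of detailed balance.

\begin{proposition}\label{pr:chain}
If $k$ and $k'$ are related at level $b$, a chain of links at level $b$ leads from $k$ to $k'$.
\end{proposition}

\begin{proof}
The statement is vacuous above $\Psi^*$. Suppose it fails at some level, and let $b$ be the supremum of such levels.

For $x\in K$ with $\Psi(x)\ge b$, the compact components of $\{\Psi\ge b'\}\cap X$ containing $x$ decrease to the component at level $b$ as $b'\uparrow b$. There are finitely many critical points and faces. So the relation at levels slightly below $b$ is the same as at $b$. To reach a contradiction it therefore suffices to prove the statement at $b$, knowing it at all higher levels.

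Let $C$ be a component of $\{\Psi\ge b\}\cap X$. Below, $W$ denotes a component of $\{\Psi>b\}\cap X$ contained in $C$. We say that two states \emph{communicate} if chains of links at level $b$ join them in both directions.

\emph{Stage 1.} The states $[x,\ell]$ with $x\in K\cap W$ and $\ell$ in a fixed orbit of $\cG(W)$ communicate. Indeed, $W$ is path connected. It contains a compact connected set that includes $K\cap W$ and meets every face met by $W$. These states are thus related at a level above $b$.

\emph{Stage 2.} Let $z\in K\cap\overline W$ and $\Psi(z)=b$. Choose $z'\in W$ near $z$, and $0<\delta<\Psi(z')-b$. Apply both parts of Lemma~\ref{le:relax} to $[z',\ell]$. The two curves lie in $W$. By Lemma~\ref{le:label}, the critical endpoints have amplitudes in $W$ and labels in $\cG(W)\ell$.

Add adjustments between $[z,\ell]$ and $[z',\ell]$, and let $z'\to z$. Since $\cK$ is finite, the endpoints are constant along a subsequence. We obtain a link from $[z,\ell]$ to one such endpoint, and a link from another to $[z,\ell]$. By Stage 1, $[z,\ell]$ communicates with $[x,\ell]$ for every $x\in K\cap W$.

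\emph{Stage 3.} By evenness, $\partial_\nu\Psi$ vanishes on the face $x_\nu=0$. So a maximum point of $\Psi$ in $W$ is critical, and there are finitely many sets $W$. By the implicit function theorem, a noncritical point of $C$ at level $b$ lies in exactly one $\overline W$.

Thus $C$ is a finite union of the closed sets $\overline W$ and of critical points at level $b$, and distinct sets $\overline W$ meet only at such points. As $C$ is connected, Stages 1 and 2 show that $[x,\ell]$ and $[x',\ell]$ communicate for all $x,x'\in K\cap C$ and all $\ell$.

\emph{Stage 4.} Let $\nu\in Z(C)$, and let $z$ maximize $\Psi$ on $C\cap\{x_\nu=0\}$. The gradient at $z$ is tangent to every face containing $z$. If it were nonzero, moving along it would increase $\Psi$ within this set. Hence $z\in K$.

Free steps give links from $[z,\ell]$ to $[z,T_\nu\ell]$ for all $\ell$. They also give links from $[x,\ell]$ to $[x,T\ell]$ for all $x\in K\cap C$. The group $\cG(C)$ is finite, so each of its elements is a product of these generators. Together with Stage 3, this proves the statement at level $b$.
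\end{proof}

\subsection{The stationary distribution: proof of Theorem~\ref{th:ldp}}\label{sec:proof}

Consider the stationary process with times in $\mathbb Z$. For $k\in\cK$, let $O_\rho(k)$ be the set of states with the same label as $k$ and with $w$ within distance $\rho$ of that of $k$. Let $O_\rho$ be the union of these sets.

It suffices to prove the theorem along a further subsequence of any given subsequence. We may therefore assume that the limits
\[
J_\rho(k)=-\lim_{N}\frac1{\Gamma N}\log\pi_N(O_\rho(k))\in[0,\infty]
\]
exist for $\rho=1,\frac12,\frac13,\ldots$. Put $J=\sup_\rho J_\rho$ and $h=J+\Psi$.

\medskip\noindent{\it Returns to the critical states}

\noindent Fix $R$ and $\rho$. By Lemmas~\ref{le:relax}(a) and~\ref{le:lower} and compactness, for each $\delta>0$ there is $n$ with the following property. For large $N$, the set $O_\rho$ is reached from any state in $B_R$ within $n$ rounds with probability at least $e^{-\delta N}$. Let $\delta\to0$ slowly. We obtain $\tau=e^{o(N)}$ such that $\tau$ consecutive states lie in $B_R$ and avoid $O_\rho$ with probability at most $e^{-N^2}$.

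By Lemma~\ref{le:tight}, for any $M$ we can choose $R$ so that, except with probability $e^{-M\Gamma N+o(N)}$,
\begin{equation}\label{eq:return}
\text{the game stays in $B_R$ during $[-\tau,0]$ and visits $O_\rho$ during $[-\tau,-1]$.}
\end{equation}
Below, $M$ is always taken so large that the exception is negligible. In particular $\pi_N(O_\rho)\ge1/(2\tau)$, and so $\min_\cK J=0$.

\medskip\noindent{\it The function $h$ is constant}

\noindent Let $\theta=\min h$, $\cK_-=\{h=\theta\}$ and $\cK_+=\cK\setminus\cK_-$. Suppose that $\cK_+$ is nonempty, and choose $\theta<\theta'<\min_{\cK_+}h$. Let $b$ be the supremum of the levels at which a state in $\cK_-$ is related to a state in $\cK_+$. It is finite: at low levels one component contains $K\cup\{0\}$, and its group acts transitively on labels.

Fix $\delta>0$. Take $\rho$ smaller than every nonzero coordinate of a point of $K$, and so small that:
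\begin{itemize}
\item the sets $O_\rho(k)$ are disjoint;
\item $\Psi$ varies by at most $\delta$ on each of them;
\item $J_\rho+\Psi\ge\theta'$ on $\cK_+$.
\end{itemize}
Let $O_\pm$ be the union of the $O_\rho(k)$ over $\cK_\pm$. Let $f_{+-}$ be the probability that the game is in $O_-$ at time $0$ and that its last earlier visit to $O_\rho$ was in $O_+$. Define $f_{-+}$ symmetrically. Passages in the two directions alternate, so stationarity gives $f_{+-}=f_{-+}$.

The curve of a passage from $O_+$ to $O_-$ must reach $\{\Psi\le b+2\delta\}$. Otherwise we could extend it by segments to the two critical amplitudes, within one component of $\{\Psi\ge b+\delta\}\cap X$. By the choice of $\rho$, Lemma~\ref{le:label} would apply. The two critical states would be related at level $b+\delta$, contrary to the definition of $b$.

Sum over the starting time of the passage, using (\ref{eq:return}) and Proposition~\ref{pr:fall}. Up to the negligible term,
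\[
f_{+-}\le\tau\sum_{k\in\cK_+}\pi_N(O_\rho(k))\,e^{-\Gamma N(\Psi(k)-b-3\delta)+o(N)}
\le e^{-\Gamma N(\theta'-b-3\delta)+o(N)} .
\]

On the other hand, Proposition~\ref{pr:chain} gives a chain of links at level $b-\delta$ from $\cK_-$ to $\cK_+$. One of these links leads from some $k\in\cK_-$ to some $k'\in\cK_+$. It provides a path of cost at most $\Psi(k)-b+2\delta$, whose length does not depend on $N$. By Lemma~\ref{le:lower},
\[
f_{-+}\ge e^{-\Gamma N(J(k)+\Psi(k)-b+3\delta)-o(N)}=e^{-\Gamma N(\theta-b+3\delta)-o(N)} .
\]
Hence $\theta'\le\theta+6\delta$, which is false for small $\delta$. So $h$ is constant. Since $\min J=0$ and $\max_K\Psi=\Psi^*$,
\begin{equation}\label{eq:J}
J(k)=\Psi^*-\Psi(k)\qquad(k\in\cK).
\end{equation}

\medskip\noindent{\it Arbitrary amplitudes}

\noindent Given $\delta>0$, take $\rho$ so small that $J_\rho\ge J-\delta$ and $\Psi$ varies by at most $\delta$ on each $O_\rho(k)$. By (\ref{eq:return}), Proposition~\ref{pr:fall} and (\ref{eq:J}),
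\[
\pi_N(\Psi\le\Psi^*-u)\le e^{-\Gamma N(u-2\delta)+o(N)} .
\]
This gives the upper bound of the theorem.

For the lower bound, apply Lemma~\ref{le:relax}(b) to any $[x,\ell]$, and then Lemma~\ref{le:lower} and (\ref{eq:J}). Every neighborhood of $[x,\ell]$ has probability at least $e^{-\Gamma N(\Psi^*-\Psi(x))-o(N)}$. \qed

\subsection{The limit of weak noise}\label{sec:weak}

\subsubsection{The variance: proof of Theorem~\ref{th:sel}}

Put $\Phi_\infty(w)=\E\max_s\alpha^s\cdot w$ and $\Psi_\infty=\Phi_\infty-\|w\|^2$. Then $0\le\Psi_\infty-\Psi\le(\log S)/\Gamma$. The weights $p_l$ decrease strictly, so $\Phi_\infty(w)=\max_DD\cdot w$. The maximum is attained exactly by the rankings that sort the utilities $\beta\cdot w$. Therefore
\[
\Psi_\infty(w)=\max_D\Big(\tfrac14\|D\|^2-\|w-\tfrac12D\|^2\Big).
\]
The maximizers of $\Psi_\infty$ are thus the points $D/2$ with $D$ extremal.

At such a point all utilities are distinct. Otherwise, exchanging two tied strategies would give $D'\ne D$ with $D'\cdot D=\|D\|^2$, and then $\|D'\|>D_*$. In particular, no component of $D$ vanishes.

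For large $\Gamma$, every maximizer of $\Psi$ in $X$ is therefore close to some $D/2$ with $D$ extremal, and has positive coordinates. Fix such a $\Gamma$ and small $\rho,\delta'>0$. By Theorem~\ref{th:ldp}, Hoeffding's inequality and a union bound, the following hold except with exponentially small probability:
\begin{itemize}
\item the event (\ref{eq:return}) occurs;
\item throughout $[-\tau,2P]$, the amplitude is within $\delta'$ of a maximizer of $\Psi$;
\item throughout $[-\tau,2P]$, we have $|a-\partial_\mu\Phi(w)|\le\delta'$.
\end{itemize}

Since $K$ is finite, the visit to $O_\rho$ takes place near a maximizer, so the state is then aligned. Every later round in this interval has $a=2w_\mu+O(\delta')$. It reverses the sign of $w_\mu$, makes the move $T$ and leaves the amplitude near the same maximizer. This proves (i) and (ii). The statement about $\sigma^2$ follows by averaging $A^2$ over the $2P$ rounds and using (ii) with a smaller $\delta$. \qed

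\subsubsection{The levels of demand: proof of Theorem~\ref{th:ladder}}

\noindent{\it The case $S=2,3$}

\noindent Let $Q$ be the quantile function of $\beta\cdot x$ for uniform $\beta$ and $x\in X$. Then $\Phi_\infty(x)=\int_0^1Q(v)Sv^{S-1}dv$ and $\|x\|^2=\int_0^1Q^2$. The function $Q$ is antisymmetric about $1/2$. For $S=2,3$ the antisymmetric part of $Sv^{S-1}$ is $S(v-\frac12)$. Hence
\[
\Psi_\infty(x)=\frac{S^2}{48}-\int_0^1\Big(Q(v)-\frac S2\big(v-\tfrac12\big)\Big)^2dv .
\]

The function $Q$ is constant on $2^P$ consecutive intervals of equal length. Among such functions, the integral is smallest exactly when $Q$ agrees with $\frac S2(v-\frac12)$ at their midpoints. This means that the subset sums of the coordinates of $x$ are $S2^{-P-2}i$, for $i=0,\ldots,2^P-1$. By induction from the smallest coordinate, that happens exactly when the coordinates are $S2^{-P-2}(1,2,\ldots,2^{P-1})$ in some order. Since $|D|=2x$, part (a) follows.

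\medskip\noindent{\it The case $S\ge4$, $m\ge2$}

\noindent Let $D$ be extremal. By symmetry we may assume that its components $D_1,\ldots,D_P$ are positive. Put $n=2^{P-1}$. The ranking is the strict order of $\beta\cdot D$, so $\beta_{2n+1-l}=-\beta_l$. Thus $D=\sum_{l\le n}\omega_l\beta_l$, where $\omega_l=p_l-p_{2n+1-l}>0$. The binomial theorem gives
\[
\omega_l=2^{1-S}\sum_{r=2,4,\ldots}\binom Sr\omega_l^{(r)},\qquad
\omega_l^{(r)}=\frac{(n-l+1)^r-(n-l)^r}{n^r}.
\]

We have $D_1\le\sum_l\omega_l=1-2^{1-S}$. Suppose that equality holds. Then $\beta_l^1=1$ for all $l\le n$, and $\beta_n=(1,-1,\ldots,-1)$. Exchanging ranks $n$ and $n+1$ turns $D$ into $D-2\omega_n\beta_n$. Extremality requires
\begin{equation}\label{eq:swap}
D_1-\sum_{j>1}D_j-P\omega_n\ge0 .
\end{equation}

Put $y_l=\sum_{j>1}\beta_l^j$. For $k\le n$, the first $k$ strategies form an increasing subset of the cube $\{-1,1\}^{P-1}$. Its edge boundary has size $y_1+\cdots+y_k$. By the edge-isoperimetric theorem \cite{Harper}, initial segments of the lexicographic order minimize the edge boundary among sets of a given size.

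The weights $\omega_l^{(r)}$ decrease in $l$. Summation by parts gives $\sum_l\omega_l^{(r)}y_l\ge E_r$, where $E_r$ is the value for the lexicographic order. Explicitly, $E_r$ is the sum of the biases $\Pr(1)-\Pr(0)$ of the first $P-1\ge3$ binary digits of the largest of $r$ independent uniform numbers in $[0,1]$. All these biases are nonnegative, and
\[
E_2=1-\frac1n,\qquad E_4\ge\frac78+\frac{31}{64}+\frac{127}{512}>\frac32 .
\]
For $r\ge6$, the first two digits give $E_r\ge2-2^{1-r}-2(3/4)^r>1$.

Since $\sum_l\omega_l^{(r)}=1$ and $\omega_n^{(2)}=n^{-2}$, the left side of (\ref{eq:swap}) is at most
\[
2^{1-S}\Big[\binom S2\frac{n-P}{n^2}-\frac12\binom S4\Big].
\]
Now $(n-P)/n^2\le1/16$ for $P\ge4$, and $\binom S2\le6\binom S4$ for $S\ge4$. The expression is negative, contradicting (\ref{eq:swap}). The same argument applies to every component of $D$. \qed

\section{Conclusions}

We determined, on the exponential scale in $N$, the stationary law of the amplitudes in the linear-payoff MG with real histories and logit noise. The result holds for any fixed $m$, $S$ and $\Gamma$. On this scale the random imbalance between fractions has no effect.

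When the noise is then made weak, the game selects the rankings with the largest variance. For two or three strategies per agent the utilities become equally spaced. The peak discussed in Ref.~\cite{WW} is then the first of $P$ levels of demand, each half of the previous one. For four or more strategies and $m\ge2$, the selected peak is lower than $N(1-2^{1-S})$.

The potential is symmetric in the histories, and the lower bound in Sec.~\ref{sec:proof} holds for every label. Thus no Euler circuit and no assignment of the levels to histories is exponentially preferred. In particular, the preference of the peak for homogeneous histories reported in Ref.~\cite{WW} does not appear on this scale. We have not determined the subexponential weights.

The order of limits is part of our assumptions. The theorems do not cover the strictly noiseless game, a memory growing with $N$, or the time needed to reach the stationary state.

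\end{document}
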